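\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\Gl{\underline{\Gamma}}
\def\Gu{\overline{\Gamma}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A Sharp Threshold for Stationarity with Sub-Weibull Tails\\ in Log-Linear Count Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider log-linear Poisson autoregressions of any dimension and order, with coefficients of either sign. The feedback on past log-intensities is assumed to be a stable linear filter, and the dependence between the Poisson coordinates is assumed to be non-degenerate. Let $r$ be the growth rate of a piecewise linear map built from the coefficients. If $r<1$, there is a unique stationary solution, whose counts are geometrically $\beta$-mixing and sub-Weibull. If $r>1$, no stationary solution is sub-Weibull. For almost all coefficients with $r<1$, a deterministic control problem gives the exact Weibull exponent of each coordinate. Above the threshold, integrability can depend on arithmetic properties of the parameters. For an open set of bivariate coefficient matrices, almost every intercept gives a stationary solution with all polynomial moments, while a dense set of intercepts gives none with a finite mean.
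\end{abstract}

\section{Introduction}
The log-linear model of \citet{FT}, extended to several dimensions by \citet{DFT}, is a standard observation-driven model for counts that may inhibit as well as excite each other. It is defined by
\begin{equation}\label{model}
Y_t=N^{(t)}_{\lambda_t},\quad \lambda_t=\exp(\mu_t),\quad \mu_t=d+\sum_{j=1}^qA_j\mu_{t-j}+\sum_{j=1}^qB_j\log(\1+Y_{t-j}).
\end{equation}
Here $d\in\R^p$, the $A_j$ and $B_j$ are real $p\times p$ matrices, and functions act coordinate by coordinate. The $N^{(t)}$ are independent copies of a vector $N$ of $p$ possibly dependent unit-rate Poisson processes, and $N_\lambda=(N_{1,\lambda_1},\ldots,N_{p,\lambda_p})$.

For the model with a linear intensity, \citet{DT} showed that one spectral radius decides whether an integrable stationary solution exists. For (\ref{model}) they obtained the sufficient condition $\rho\big(\sum_j(|A_j|_{vec}+|B_j|_{vec})\big)<1$, where $|\cdot|_{vec}$ takes absolute values entrywise. They also obtained exponential moments under a norm condition, with regularized estimation in view. Other sufficient conditions are due to \citet{DFT} and, for $p=q=1$, to \citet{WMH} and \citet{DDM}. All of them limit the size of the coefficients, and \citet{DT2} point out that the contraction method is not optimal for this model. To our knowledge, neither a matching necessary condition in the multivariate case nor the order of the tails has been published.

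We show that the role of the spectral radius is taken by the growth rate $r$ of the \emph{skeleton}
\begin{equation}\label{skel}
x_t=\sum_{j=1}^q\big(A_jx_{t-j}+B_jx_{t-j}^+\big),\qquad x^+=\max(x,0).
\end{equation}
Suppose that the $A_j$ define a stable filter and that $N$ is non-degenerate, in a sense that covers independent coordinates and the usual copulas. Then $\{r<1\}$ is exactly the interior of the set of parameters for which (\ref{model}) has a stationary solution with $\E\exp(|Y_0|^\alpha)<\infty$ for some $\alpha>0$. On this domain the solution is unique and the counts are geometrically $\beta$-mixing. Such tail and mixing properties are the probabilistic assumptions of the lasso theory of \citet{WLT}. For almost all coefficients in the domain we prove that
$$\P(Y_{i,0}>y)=\exp\big(-y^{1/\Gamma_i+o(1)}\big),$$
where $\Gamma_i$ is the value of a deterministic control problem. This also yields an explicit criterion for exponential moments, sharp apart from its boundary case.

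One might expect that $r>1$ already excludes a finite mean, as in the linear model. This is true when a Gaussian covariate is added. For (\ref{model}) itself it is false, because counts are integers. We exhibit an open set of parameters in which integrability holds almost everywhere and fails on a dense subset. The set of parameters with an integrable stationary solution therefore has a boundary of positive Lebesgue measure.

Deducing stability from that of a skeleton is a classical idea of \citet{CT}. \citet{CMM} analyse a related recursion for a univariate Poisson autoregression with a rectified link and two lags. Our coupling uses runs of zero counts, as in \citet{WMH} and \citet{DDM}, and repeated attempts, as in \citet{DN}. The converse and the tail formula come from a different observation. On events of probability about $\exp(-e^R)$, a count with log-intensity below $R$ can take any value up to $e^R$, whereas a count with a larger log-intensity cannot be moved on the logarithmic scale.

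Section \ref{GEN} contains the deterministic results, and Section \ref{MOD} applies them to (\ref{model}). Two lemmas on Poisson variables are proved in the Appendix.

\section{General results}\label{GEN}
\subsection{Growth rate of the skeleton}
We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the $\ell_1$-norm, $\rho$ for the spectral radius and $\theta=(A_j,B_j)_{1\le j\le q}$. The positive constants $C$ and $c$ may change from line to line. The skeleton is the iteration of the map
$$T(u_1,\ldots,u_q)=\Big(\sum_{j=1}^q(A_ju_j+B_ju_j^+),u_1,\ldots,u_{q-1}\Big)$$
on $\R^{pq}$, which is Lipschitz and positively homogeneous. The numbers $\|T^n\|=\max_{|v|=1}|T^nv|$ are submultiplicative, and we set
$$r=r(\theta)=\lim_{n\to\infty}\|T^n\|^{1/n}=\inf_{n\geq1}\|T^n\|^{1/n}.$$
This is Bonsall's spectral radius of a homogeneous map; see \citet{MN}. As an infimum of continuous functions of $\theta$, it is upper semicontinuous. We will use the following assumption.
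\begin{description}
\item[A] $\det\big(I-\sum_jA_jw^j\big)\neq0$ for every complex $w$ with $|w|\le1$.
\end{description}
This is the usual invertibility condition, which allows the intensity to be recovered from past counts. We denote by $\Theta$ the open set of those $\theta$ that satisfy it.

Consider sequences in $\R^p$ such that
\begin{equation}\label{rec}
x_t=\sum_{j=1}^q(A_jx_{t-j}+B_jz_{t-j})+g_t,\qquad t>s,
\end{equation}
and call $X_t=(x_{t-j},z_{t-j})_{0\le j<q}$ the state at time $t$. Under {\bf A}, the companion matrix of the $A_j$ has spectral radius below one. Hence, for some $\kappa_0\in(0,1)$,
\begin{equation}\label{filter}
|x_t|\le C\Big(\kappa_0^{t-s}|X_s|+\sup_{s<u<t}|z_u|+\sup_{s<u\le t}|g_u|\Big),\qquad t>s.
\end{equation}
Moreover, bounded sequences satisfy (\ref{rec}) with $g=0$ for all $t\le0$ if and only if
\begin{equation}\label{conv}
x_t=\sum_{k\ge1}H_kz_{t-k}\quad(t\le 0),\qquad\mbox{where }\sum_{k\ge1}H_kw^k=\Big(I-\sum_jA_jw^j\Big)^{-1}\sum_jB_jw^j .
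\end{equation}
We set $H^+=\sum_kH_k^+$, positive parts being taken entrywise. The first point of the next lemma is a standard input-to-state estimate.

\begin{lem}\label{det}
\begin{enumerate}
\item If $r<1$, there are $C>0$ and $\kappa\in(0,1)$, locally uniform in $\theta$, such that (\ref{rec}) implies
$$|X_t|\le C\kappa^{t-s}|X_s|+C\sum_{u=s+1}^t\kappa^{t-u}\big(|g_u|+|z_u-x_u^+|\big),\qquad t\geq s.$$
\item If {\bf A} holds and $r\ge1$, then (\ref{skel}) has a solution $(x_t)_{t\le0}$ with $|x_t|\le r^t$ for all $t\le0$ and $x_{i,0}>0$ for some $i$.
\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{det}}
\begin{enumerate}
\item The vector $v_t=(x_t,\ldots,x_{t-q+1})$ satisfies
$$|v_t-Tv_{t-1}|\le b_t:=|g_t|+C\sum_{j=1}^q|z_{t-j}-x^+_{t-j}|.$$
Choose $m$ with $\|T^m\|<1/2$, an inequality that persists near $\theta$. Since $T$ is Lipschitz, $|v_{t+l}-T^lv_t|\le C(b_{t+1}+\cdots+b_{t+l})$ for $l\le m$. Iterating over blocks of length $m$ gives, with $\kappa=2^{-1/m}$,
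$$|v_t|\le C\kappa^{t-s}|v_s|+C\sum_{u=s+1}^t\kappa^{t-u}b_u.$$
We conclude with $|z_u-x_u^+|\le2|X_s|$ for $s-q<u\le s$, and $|z_u|\le|x_u|+|z_u-x_u^+|$.

\item Let $0<a<r$ and $S=T/a$, so that $\|S^n\|\to\infty$. Take a unit vector $v^n$ with $|S^nv^n|=\|S^n\|$, and let $k_n$ maximize $|S^kv^n|$ over $0\le k\le n$. Then $k_n\to\infty$. The vectors $S^{k_n+t}v^n/|S^{k_n}v^n|$, $-k_n\le t\le0$, lie in the unit ball. A diagonal extraction gives an orbit $(v_t)_{t\le0}$ of $S$ with $|v_t|\le1=|v_0|$. The sequence $(a^tv_t)_{t\le 0}$ is an orbit of $T$. Letting $a\uparrow r$ and extracting again, we get a nonzero solution of (\ref{skel}) with $|x_t|\le r^t$.

By (\ref{conv}), $x_t=\sum_kH_kx^+_{t-k}$, so $x_{i,t_0}>0$ for some $i$ and $t_0\le0$. The sequence $(x_{t+t_0})_{t\le0}$ has the required properties. $\square$
\end{enumerate}

\subsection{Admissible paths and gains}
A bounded sequence $(x_t,z_t)_{t\le0}$ in $\R^p\times\R_+^p$ is called an \emph{admissible path} if
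\begin{equation}\label{adm}
x_t=\sum_{j=1}^q(A_jx_{t-j}+B_jz_{t-j}),\qquad\max(z_t,\1)=\max(x_t,\1),\qquad t\le0.
\end{equation}
Thus $z_{i,t}$ can be chosen freely in $[0,1]$ when $x_{i,t}\le1$, and $z_{i,t}=x_{i,t}$ otherwise. The path \emph{starts from rest} if $(x_t,z_t)\to0$ as $t\to-\infty$. The upper and lower \emph{gains} of coordinate $i$ are
$$\Gu_i=\sup\{z_{i,0}:(x,z)\mbox{ admissible}\},\qquad\Gl_i=\sup\{z_{i,0}:(x,z)\mbox{ admissible, starting from rest}\}.$$
The path that vanishes except for $z_0=\1$ shows that $1\le\Gl_i\le\Gu_i\le\infty$.

\begin{theo}\label{gain}
Let $\theta$ range over $\Theta$.
\begin{enumerate}
\item We have $r<1$ if and only if $\max_i\Gu_i<\infty$. If $r>1$, then $\max_i\Gl_i=\infty$.
\item The set $\{r<1\}$ is open. The set $\{r=1\}$ is Lebesgue-null and lies in the closure of $\{r>1\}$.
\item For Lebesgue-almost every $\theta$ with $r<1$, we have $\Gl_i=\Gu_i$ for all $i$.
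\end{enumerate}
\end{theo}

\paragraph{Proof of Theorem \ref{gain}}
An admissible path satisfies $|z_t-x_t^+|\le1$. If $r<1$, letting $s\to-\infty$ in Lemma \ref{det} (1.) shows that all admissible paths are bounded by one constant, locally uniformly in $\theta$. This step does not use {\bf A}. If $r\ge1$, take $x$ from Lemma \ref{det} (2.). For every $K>0$ the path $(Kx,Kx^+)$ is admissible, and it starts from rest when $r>1$. This proves the first point.

For $s>0$ put $\theta^{(s)}=(s^jA_j,s^jB_j)_j$. Multiplication by $s^t$ maps the skeleton orbits of $\theta$ onto those of $\theta^{(s)}$, so $r(\theta^{(s)})=s\,r(\theta)$. Let $\mathcal{S}$ be a Borel set of coefficients such that $\{s:\theta^{(s)}\in\mathcal{S}\}$ is countable for every $\theta$. If $J(s)>0$ is the determinant of the linear map $\theta\mapsto\theta^{(s)}$, Fubini's theorem gives
$$0=\int\!\!\int_1^2\1_{\mathcal{S}}(\theta^{(s)})\,ds\,d\theta=\mathrm{Leb}(\mathcal{S})\int_1^2\frac{ds}{J(s)},$$
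so $\mathcal{S}$ is null. This applies to $\{r=1\}$. The rest of the second point follows from upper semicontinuity and from letting $s\downarrow1$.

If $(x,z)$ is admissible for $\theta$ and $s>1$, then $(s^tx_t,s^tz_t)_{t\le0}$ is admissible for $\theta^{(s)}$ and starts from rest. Indeed, the constraint in (\ref{adm}) says that $x_{i,t}$ and $z_{i,t}$ are equal or both at most $1$, and multiplication by $s^t\le1$ preserves this. Therefore
\begin{equation}\label{mono}
\Gu_i(\theta)\le\Gl_i(\theta^{(s)})\le\Gu_i(\theta^{(s)}),\qquad s>1.
\end{equation}
On $\{r<1\}$ the function $\Gu_i$ is upper semicontinuous, because admissible paths are locally uniformly bounded and (\ref{adm}) passes to pointwise limits. Hence
$$\mathcal{S}_i=\Big\{\theta:r(\theta)<1,\ \lim_{s\uparrow1}\Gu_i(\theta^{(s)})<\Gu_i(\theta)\Big\}$$
is Borel. It is null, since a monotone function has countably many jumps. If $r(\theta)<1$ and $\theta\notin\mathcal{S}_i$, then (\ref{mono}) gives $\Gl_i(\theta)\ge\lim_{s\uparrow1}\Gu_i(\theta^{(s)})=\Gu_i(\theta)$. $\square$

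\section{Log-linear count autoregressions}\label{MOD}
\subsection{Notations and assumptions}
A solution of (\ref{model}) is a process $(\mu_t,Y_t)$ satisfying these equations, with $N^{(t)}$ independent of $\F_{t-1}=\sigma(\mu_s,Y_s,N^{(s)}:s<t)$. It is \emph{non-anticipative} if $(\mu_t,Y_t)$ is a function of $(N^{(s)})_{s\le t}$. A stationary solution is \emph{sub-Weibull} if $\E\exp(|Y_0|^\alpha)<\infty$ for some $\alpha>0$. We denote by $\underline\alpha_i$ and $\overline\alpha_i$ the lower and upper limits, as $y\to\infty$, of
$$\frac{\log\left(-\log\P(Y_{i,0}>y)\right)}{\log y}.$$
A stationary solution is sub-Weibull if and only if $\min_i\underline\alpha_i>0$. Two assumptions on $N$ will be used.
\begin{description}
\item[N1] $\P(N_\lambda=0)>0$ for all $\lambda\in\R_+^p$.
\item[N2] For every $\varepsilon>0$ and all sufficiently large $n$,
$$\P(N_\lambda=y)\ge\exp(-n^{1+\varepsilon})\quad\mbox{for all }y\in\{0,\ldots,n\}^p\mbox{ and }\lambda\in[n^{-1/\varepsilon},n]^p.$$
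\end{description}
Since counting processes are nondecreasing, {\bf N2} implies {\bf N1}. By Lemma \ref{cop}, both hold for independent coordinates, and hence always when $p=1$. They also hold for the construction of \citet{DFT} with a nonsingular Gaussian copula or a Clayton copula with positive parameter.

Set $Z_t=\log(\1+Y_t)$. The pair $(\mu,Z)$ satisfies (\ref{rec}) with $g_t=d$. Its state $X_t$ is a Markov chain on $(\R^p\times\R_+^p)^q$, of the form $X_t=f_t(X_{t-1})$ with i.i.d.\ random maps $f_t$. We write $f_s^t=f_t\circ\cdots\circ f_s$. The Poisson noise will be measured by
$$\Delta_t=\max_i\big|e^{Z_{i,t}/2}-e^{\mu_{i,t}/2}\big|.$$
Whatever the dependence within $N$, Lemma \ref{pois} gives
\begin{equation}\label{noise}
\P(\Delta_t>1+v\mid\F_{t-1})\le2pe^{-v^2}\quad(v>0),\qquad|Z_t-\mu_t^+|\le2\log(1+\Delta_t).
\end{equation}
In particular, for large $R$,
\begin{equation}\label{omega}
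\Omega_R=\big\{\Delta_{-k}\le(1+k)e^{R/2}\mbox{ for all }k\ge0\big\}\quad\mbox{satisfies}\quad\P(\Omega_R^c)\le\exp(-e^R/2).
\end{equation}

\subsection{Stationarity below the threshold}
\begin{theo}\label{stat}
Assume that $r<1$.
\begin{enumerate}
\item Stationary solutions of (\ref{model}) exist. Each of them satisfies $\underline\alpha_i\ge1/\Gu_i>0$ for all $i$.
\item If {\bf A} and {\bf N1} also hold, the stationary solution is unique and non-anticipative. For every $x$, the backward iterations $f_{t-n}^t(x)$ converge to its state $X_t$, almost surely and geometrically fast in $L^1$. The $\beta$-mixing coefficients of $(Y_t)_{t\in\Z}$ decay geometrically.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item By Lemma \ref{det}, under {\bf A} we have $r<1$ if and only if zero is the only bounded solution of (\ref{skel}) on $t\le0$. Taking suprema over $t$ in (\ref{skel}) shows that this holds under the condition of \citet{DT}. It also holds under the condition $\|A_1\|_2+\|B_1\|_2<1$ of \citet{DFT}, and under the univariate condition $\max(|A_1|,|B_1|,|A_1+B_1|)<1$ of \citet{DDM}. The contraction argument of \citet{DT} has the advantage of not needing {\bf N1}.
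\item Taking suprema in (\ref{conv}) shows that {\bf A} and $\rho(H^+)<1$ imply $r<1$. This condition places no limit on the negative entries of the $H_k$.
\item Positive coefficients can also be arbitrarily large. Take $p=1$, $q=2$, $A_1=A_2=0$ and $B_2<-B_1^2/4$, a region that also appears in \citet{CMM}. While the skeleton is positive it follows a linear recursion with non-real roots, so $x_t\le0$ occurs within a bounded time. Then $x_{t+1}\le0$ and all later values vanish. Thus $r=0$.
\item When $r<1$, this can be certified by finding $n$ with $\|T^n\|<1$, and computing $\|T^n\|$ takes finitely many linear programs. We do not expect a closed formula for $r$, since related stability problems are undecidable \citep{Blondel,BK}.
\item Point 2 concerns the original innovations $N^{(t)}$, although the contraction hypothesis of \citet{WS} is not assumed. \citet{DoT} show that the natural innovations of an ergodic autoregression need not behave so well.
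\end{enumerate}

\paragraph{Proof of Theorem \ref{stat}}
\begin{enumerate}
\item By (\ref{noise}), $\E[\exp(\nu|Z_t-\mu_t^+|)\mid\F_{t-1}]\le C_\nu$ for every $\nu>0$. By Jensen's inequality, the bound becomes $C_\nu^{\kappa^k}$ when $\nu$ is replaced by $\nu\kappa^k$. Lemma \ref{det} (1.) and successive conditioning then give, for the chain started from $X_0=x$,
\begin{equation}\label{mom}
\E^{1/2}|X_t|^2\le C\kappa^t|x|+C,\qquad\sup_{|x|\le K}\ \sup_{t\ge0}\ \E e^{\nu|X_t|}<\infty\quad(K,\nu>0).
\end{equation}
A Poisson process has no fixed jump time, so $f_t$ is almost surely continuous at any given point. The chain is thus Feller and tight, and it has an invariant law.

Now take any stationary solution. Letting $s\to-\infty$ in Lemma \ref{det} (1.), we get almost surely
$$|X_t|\le C\sum_{u\le t}\kappa^{t-u}\big(1+\log(1+\Delta_u)\big).$$
On $\Omega_R$ this yields $|X_{-k}|\le C(R+\log(2+k))$ for all $k\ge0$.

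Let $\phi$ be a coordinate function on $\R^p\times\R^p$, and let $b$ exceed the supremum of $\phi(x_0,z_0)$ over admissible paths. We claim that, for all large $R$,
\begin{equation}\label{upper}
\P\big(\phi(\mu_0,Z_0)>bR\big)\le\P(\Omega_R^c)\le\exp(-e^R/2).
\end{equation}
Otherwise there are $R_n\to\infty$ and sample paths $(\mu^n,Z^n)$ in $\Omega_{R_n}$ that obey the preceding bound and satisfy $\phi(\mu^n_0,Z^n_0)>bR_n$. Along a subsequence, $(\mu_t^n,Z_t^n)/R_n$ converges for every $t\le0$. The limit $(x_t,z_t)$ is bounded, has $z_t\in\R_+^p$, and satisfies the linear equation in (\ref{adm}). If $\max(x_{i,t},z_{i,t})>1$, then $\Delta_t^n\exp(-\max(\mu^n_{i,t},Z^n_{i,t})/2)\to0$, and Lemma \ref{pois} (3.) gives $x_{i,t}=z_{i,t}$. So the limit is admissible and $\phi(x_0,z_0)\ge b$, a contradiction.

The choice $\phi(x,z)=z_i$ in (\ref{upper}) gives $\underline\alpha_i\ge1/\Gu_i$.

\item Run two chains $X$ and $X'$ from $x$ and $x'$ with the same $N^{(t)}$, and set $W_t=|X_t|+|X_t'|$. Let $\Lambda=\sup\{t\ge1:Y_t\ne Y'_t\}$, with $\sup\emptyset=0$. We first show that, for some $\varrho<1$,
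\begin{equation}\label{last}
\P(\Lambda\ge n)\le C(1+W_0)\varrho^n .
\end{equation}

\emph{Return to a ball.} By (\ref{mom}), there are $m$ and $K$ such that $\E W_m\le W_0/2$ whenever $W_0>K$. Let $\sigma$ be the first nonnegative multiple of $m$ at which $W\le K$. Then $\P(\sigma>jm)\le2^{-j}W_0/K$, so $\E w^\sigma\le C(1+W_0)$ for $w>1$ close to $1$.

\emph{One attempt.} Suppose that $W_0\le K$, and let $\tau=\inf\{t\ge1:Y_t\ne Y_t'\}$. On $\{\tau\ge t\}$, (\ref{filter}) applied to the difference of the chains gives $|\mu_t-\mu'_t|\le C\kappa_0^t$. Also,
$$\P(Y_t\ne Y'_t\mid\F_{t-1})\le|\lambda_t-\lambda'_t|_1\le|\mu_t-\mu'_t|\,(|\lambda_t|_1+|\lambda'_t|_1).$$
With (\ref{mom}), this gives $\P(\tau=t)\le C\kappa_0^t$.

By (\ref{filter}), as long as all new counts vanish, both states and the next log-intensities are bounded by a constant $K'$. By {\bf N1}, the event
$$G_n=\big\{N^{(t)}_{e^{K'}\1}=0\mbox{ for }1\le t\le n\big\}$$
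has positive probability. On $G_n$ both chains have zero counts up to time $n$. Applying (\ref{mom}) from time $n$, we get $\P(\tau=t\mid G_n)\le C\kappa_0^t$ for $t>n$, with $C$ independent of $n$. For a large fixed $n$, it follows that $\P(\tau=\infty)\ge\P(G_n)/2=:c_0>0$, uniformly over $W_0\le K$.

\emph{Repeated attempts.} If $\tau<\infty$, we restart the return procedure at time $\tau$, and we call $\zeta$ the time at which it reaches $\{W\le K\}$. By the Cauchy--Schwarz inequality, for $w>1$ close to $1$,
$$\E[w^\zeta;\tau<\infty]\le C\sum_tw^t\,\E[1+W_t;\tau=t]\le C\sum_tw^t\kappa_0^{t/2}=:C_1<\infty.$$
H\"older's inequality gives $\E[w^{\gamma\zeta};\tau<\infty]\le C_1^\gamma(1-c_0)^{1-\gamma}=:c_1$, and $c_1<1$ for small $\gamma>0$. Attempts are repeated until one has $\tau=\infty$, and $\Lambda$ is at most the starting time of that attempt. The strong Markov property yields $\E w^{\gamma\Lambda}\le\E w^{\gamma\sigma}\sum_{j\ge0}c_1^j$, which proves (\ref{last}).

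\emph{Conclusion.} On $\{\Lambda\le n/2\}$, (\ref{filter}) gives $|X_n-X'_n|\le C\kappa_0^{n/2}W_{\lfloor n/2\rfloor}$. On the complement we use (\ref{mom}), (\ref{last}) and the Cauchy--Schwarz inequality. Thus, for some $\varrho_1<1$,
\begin{equation}\label{contr}
\E|f_1^n(x)-f_1^n(x')|\le C(1+|x|+|x'|)^2\varrho_1^n.
\end{equation}
Taking $x'=f_0(x)$ shows that the successive differences of $f_{t-n}^t(x)$ decay geometrically in $L^1$. This sequence therefore converges, almost surely and in $L^1$, to a limit $X_t$ that does not depend on $x$. The limit is stationary and non-anticipative. It satisfies $X_t=f_t(X_{t-1})$, because $f_t$ is almost surely continuous at the independent point $X_{t-1}$.

If $\tilde X$ is another stationary solution, (\ref{contr}) applied conditionally on $\tilde X_{t-n-1}$ shows that $\tilde X_t-f^t_{t-n}(x)\to0$ in probability. Hence $\tilde X_t=X_t$ almost surely. Finally, take $X_0$ and $X'_0$ independent with the stationary law. The $\beta$-mixing coefficient of $Y$ at lag $n$ is at most $\P(\Lambda\ge n)\le C\varrho^n$. $\square$
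\end{enumerate}

\subsection{Optimality, exact tails and exponential moments}
The following theorem is our main result. We denote by $h=\max_i\sum_jH^+(i,j)$ the largest row sum of $H^+$.

\begin{theo}\label{main}
Assume that {\bf A} and {\bf N2} hold.
\begin{enumerate}
\item Every stationary solution of (\ref{model}) satisfies $\overline\alpha_i\le1/\Gl_i$ for all $i$. In particular, if $r>1$, no stationary solution is sub-Weibull.
\item Let $\mathcal{W}$ be the set of $(d,\theta)\in\R^p\times\Theta$ for which a sub-Weibull stationary solution exists. The interior of $\mathcal{W}$ is $\{r<1\}$, and the rest of $\mathcal{W}$ is Lebesgue-null.
\item For Lebesgue-almost every $\theta\in\Theta$ with $r<1$, and for all $d$ and $i$, the stationary solution satisfies
$$\lim_{y\to\infty}\frac{\log\left(-\log\P(Y_{i,0}>y)\right)}{\log y}=\frac1{\Gu_i}=\frac1{\Gl_i}.$$
More precisely, this holds whenever $r<1$ and $\Gl_i=\Gu_i$.
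\item If $h<1$, then $r<1$ and $\E\exp(\delta|Y_0|_1)<\infty$ for every $\delta>0$. If $h>1$, then $\E\exp(\delta|Y_0|_1)=\infty$ for every $\delta>0$ and every stationary solution.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The exponent in point 3 depends neither on the intercept nor on the copula. Even for $p=q=1$ it can be smaller than one. Write $a=A_1$ and $b=B_1$, and suppose that $-1<a<0<b<1-a$. We claim that $\Gl_1=\Gu_1=\max(1,a^2+b)$, so that the exponent takes every value in $(1/3,1]$.

Suppose that an admissible path has $M=\sup_tx_t>\max(1,a^2+b)$. All its values satisfy $x_t\ge\min(a,(a+b)M)$, and hence
$$M\le\max\big((a+b)^+M,\ b+a^2,\ b+a(a+b)M\big).$$
Each term on the right is smaller than $M$, which is absurd. Conversely, if $a^2+b>1$, then $h=b/(1-a^2)>1$. After rescaling, the path built in the proof of point 4 reaches $x=1$ from rest. The choices $z=0$ and then $z=1$ lead to $x=a$ and then to $x=a^2+b$.

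\item When $r=1$, the intercept matters. For $p=q=1$, $A_1=0$ and $B_1=1$, we get the linear model $\lambda_t=e^d(1+Y_{t-1})$. It has a stationary solution with an exponential moment if $d<0$ \citep[Theorem 4]{DT}, and no integrable one if $d\ge0$.

\item The exceptional set in point 3 cannot be removed. Take $p=2$, $q=1$, independent coordinates, $A_1=0$ and $B_1=\left(\begin{smallmatrix}1&-1\\1/2&0\end{smallmatrix}\right)$. Then $r=0$, by Note 3 after Theorem \ref{stat}. If $d_1<0$, the first coordinate is dominated by the linear model above, so $\underline\alpha_1\ge1$. If $d_1>0$, the choices $Y_{2,t}=0$ and $Y_{1,t}=\lceil\lambda_{1,t}\rceil$ lead from zero to above $y$ in $O(\log y)$ steps. Each step has probability at least $\exp(-C\sqrt y)$, so $\overline\alpha_1\le1/2$.
\end{enumerate}

\paragraph{Proof of Theorem \ref{main}}
\begin{enumerate}
\item Fix an admissible path $(x,z)$ starting from rest, with $z_{i,0}>0$. Call the pair $(l,t)$ \emph{forced} if $x_{l,t}>1$, and \emph{free} otherwise. There are finitely many forced pairs. Choose $t_1<0$ such that all pairs with $t\le t_1$ are free. Let $\delta>0$ be so small that $z_{i,0}>3\delta$ and $x_{l,t}>1+4\delta$ for all forced pairs. Choose $K$ with $\P(|X_0|\le K)\ge1/2$.

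For large $R$, let $E_t$ be the event on which, for every $l$,
$$Y_{l,t}=\lceil e^{Rz_{l,t}}\rceil-1\ \mbox{ if $(l,t)$ is free},\qquad|Z_{l,t}-\mu_{l,t}|\le1\ \mbox{ if $(l,t)$ is forced}.$$
For $t_0<t_1$, put $G_t=\{|X_{t_0}|\le K\}\cap E_{t_0+1}\cap\cdots\cap E_t$.

\emph{The process follows the path.} The errors $\bar x_t=\mu_t/R-x_t$ and $\bar z_t=Z_t/R-z_t$ satisfy (\ref{rec}) with $g_t=d/R$. On $E_t$ we have $|\bar z_{l,t}|\le1/R$ for free pairs, and $|\bar z_{l,t}|\le|\bar x_{l,t}|+1/R$ for forced pairs. We apply (\ref{filter}) up to time $t_1$, and then (\ref{rec}) at each of the remaining $|t_1|$ steps. For $t_0<t\le0$, this gives on $G_{t-1}$
$$|\bar x_t|\le C'\Big(\frac1R+\sup_{u\le t_0}\big(|x_u|+|z_u|\big)\Big),$$
where $C'$ depends neither on $t_0$ nor on $R$. Since the path starts from rest, we can fix $t_0$ so that $|\bar x_t|\le\delta$ on $G_{t-1}$ for all large $R$.

\emph{Probability of following the path.} On $G_{t-1}$, the free intensities lie in $[e^{-MR},e^{(1+\delta)R}]$ for some fixed $M$, and the prescribed counts are at most $e^R$. We apply {\bf N2} with $n=\lceil e^{(1+\delta)R}\rceil$ and $\varepsilon$ small, giving intensity $1$ and value $0$ to the forced coordinates. Dropping the conditions on those coordinates, we see that the free counts take their prescribed values with conditional probability at least $\exp(-e^{(1+2\delta)R})$.

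A forced intensity is at least $e^{(1+3\delta)R}$, and $|Z_{l,t}-\mu_{l,t}|>1$ implies $\Delta_t\ge\sqrt{\lambda_{l,t}}/3$. By (\ref{noise}), the conditional probability that some forced count violates its requirement is at most $2p\exp(-e^{(1+3\delta)R}/16)$. This is negligible compared with the previous bound, so no independence between coordinates is needed. For large $R$ we obtain
$$\P(E_t\mid\F_{t-1})\ge\tfrac12\exp(-e^{(1+2\delta)R})\ \mbox{ on }G_{t-1},\qquad\mbox{and hence}\qquad\P(G_0)\ge\exp(-e^{(1+3\delta)R}).$$

On $G_0$ we have $Z_{i,0}\ge(z_{i,0}-2\delta)R$, so $Y_{i,0}>e^{(z_{i,0}-3\delta)R}$ for large $R$. Therefore $\overline\alpha_i\le(1+3\delta)/(z_{i,0}-3\delta)$. We let $\delta\to0$ and optimize over the path. If $r>1$, Theorem \ref{gain} (1.) then gives $\overline\alpha_i=0$ for some $i$.

\item By the first point and Theorem \ref{stat}, $\{r<1\}\subset\mathcal{W}\subset\{r\le1\}$. We conclude with Theorem \ref{gain} (2.).

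\item When $r<1$, we have shown that $1/\Gu_i\le\underline\alpha_i\le\overline\alpha_i\le1/\Gl_i$. We conclude with Theorem \ref{gain} (3.).

\item Suppose that $h<1$. For an admissible path, let $M=\sup_t|z_t|$. By (\ref{conv}), $x_{i,t}\le hM$, so $M\le\max(1,hM)$. It follows that $M\le1$ and $x_{i,0}\le h$. In particular $r<1$, by Theorem \ref{gain} (1.). Take $b\in(h,1)$ and $\phi(x,z)=x_i$ in (\ref{upper}). For large $y$ we get $\P(\lambda_{i,0}>y)\le\exp(-y^{1/b}/2)$. Thus
$$\E e^{\delta Y_{i,0}}=\E\exp\big((e^\delta-1)\lambda_{i,0}\big)<\infty\quad\mbox{for all }\delta>0,$$
and H\"older's inequality extends this to $|Y_0|_1$.

Suppose now that $h>1$. Choose $i$ and $n$ with $\sum_{k\le n}\sum_jH_k(i,j)^+>1$. For $1\le k\le n$, let $z_{j,-k}=1$ if $H_k(i,j)>0$, and set all other values of $z$ to zero. Define $x$ by (\ref{conv}), so that $x_{i,0}>1$. Let $s\le0$ be the first time at which some coordinate $x_{l,s}$ exceeds $1$. Replace $z_s$ by $x_s^+$, discard later times, and move $s$ to the origin. The resulting path is admissible and starts from rest, so $\Gl_l>1$. By the first point $\overline\alpha_l<1$, which excludes exponential moments. $\square$
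\end{enumerate}

\subsection{Polynomial moments above the threshold}
We now ask whether $r$ also governs polynomial moments. The answer is positive when the log-intensity contains a Gaussian covariate, whatever the dependence within $N$.

\begin{theo}\label{gauss}
Assume that {\bf A} holds. Add to the equation for $\mu_t$ in (\ref{model}) a term $\eta_t$, where the $\eta_t$ are i.i.d.\ Gaussian vectors with invertible covariance, independent of $(N^{(t)})_t$. Start the process from a deterministic state at time $0$.
\begin{enumerate}
\item We have $\sup_{t\ge1}\E|Y_t|^\nu<\infty$ for all $\nu>0$ if and only if $r<1$.
\item If $r>1$, this supremum is infinite for every $\nu>0$.
\end{enumerate}
\end{theo}

\paragraph{Proof of Theorem \ref{gauss}}
If $r<1$, the proof of (\ref{mom}) applies with $g_t=d+\eta_t$. If $r\ge1$, take $x$ and $i$ from Lemma \ref{det} (2.). Set $m_t=0$ for $t\le0$. For $1\le t\le n$, set $m_t=t\,x_{t-n}$ if $r=1$, and $m_t=r^nx_{t-n}$ if $r>1$. In both cases, $m_t-\sum_j(A_jm_{t-j}+B_jm_{t-j}^+)$ is bounded uniformly in $n$ and $t\le n$.

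By (\ref{noise}), there is $K$ such that $|Z_t-\mu_t^+|\le K$ with probability at least $1/2$, given the past and $\eta_t$. Let $E_t=\{|\mu_t-m_t|\le1,\ |Z_t-\mu_t^+|\le K\}$. On $E_1\cap\cdots\cap E_{t-1}$, the first requirement of $E_t$ asks $\eta_t$ to fall in a unit ball whose centre is uniformly bounded. So $E_t$ has conditional probability at least some fixed $c>0$, and
$$\E(1+Y_{i,n})^\nu\ge c^n\exp\big(\nu(m_{i,n}-1-K)\big).$$
If $r=1$, then $m_{i,n}=nx_{i,0}$ and the bound diverges for large $\nu$. If $r>1$, then $m_{i,n}=r^nx_{i,0}$ and it diverges for every $\nu>0$. $\square$

\medskip
Without the covariate, the process may be unable to follow an unstable orbit of the skeleton, because its counts are integers. Take $p=2$, $q=1$, independent coordinates, $A_1=0$ and
\begin{equation}\label{mat}
B_1=\begin{pmatrix}a+b&-b\omega\\(a+b+L)/\omega&-(b+L)\end{pmatrix},\qquad a,b\in(100,101),\quad\omega\in(0.9,1.1),\quad L>10^{300}.
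\end{equation}
The constants are chosen to keep the proof short. The eigenvalues of $B_1$ are $a$ and $-L$. The parametrization is therefore injective, and the matrices (\ref{mat}) form an open set. The positive vector $(1,1/\omega)$ is an eigenvector for $a$, so $r\ge a>1$.

\begin{theo}\label{arith}
For each model of the form (\ref{mat}), the following statements hold.
\begin{enumerate}
\item For Lebesgue-almost every $d\in\R^2$, there is a unique stationary law, and $\E|Y_0|^\nu<\infty$ for all $\nu>0$.
\item For a dense set of $d\in\R^2$, no stationary solution has a finite mean.
\end{enumerate}
\end{theo}

\paragraph{Note.} In Theorem \ref{main} (1.), ``sub-Weibull'' thus cannot be replaced by ``integrable'', even for almost all parameters. Moreover, no finite system of polynomial inequalities in $(d,B_1)$ describes the bivariate models that have an integrable stationary solution. We do not determine in general which models with $r\ge1$ have a stationary solution, or an integrable one.

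\paragraph{Proof of Theorem \ref{arith}}
Here $(Y_t)$ is a Markov chain on $\N^2$ with positive transition probabilities. Put $D(z)=z_1-\omega z_2$ and
$$V_t=Z_{1,t},\qquad D_t=D(Z_t),\qquad\xi=\frac{d_1-\omega d_2}{1+L},\qquad U_t=D_t-\xi.$$
The model can then be written
\begin{equation}\label{two}
\mu_{1,t}=d_1+aV_{t-1}+bD_{t-1},\qquad\mu_{1,t}-\omega\mu_{2,t}-\xi=-LU_{t-1}.
\end{equation}
\begin{enumerate}
\item For a given integer $m$, only $O(m^{1.12})$ integers $n$ put $\log m-\omega\log n$ in a given bounded interval. By the Borel--Cantelli lemma, for almost every $\xi$, and hence for almost every $d$, there is $c>0$ such that
$$|\log m-\omega\log n-\xi|\ge c\,m^{-3}\qquad\mbox{for all integers }m,n\ge1.$$
Fix such a $d$. Then, at all times,
\begin{equation}\label{dio}
|U_t|\ge ce^{-3V_t}.
\end{equation}
Start the chain from $Y_{-n}=0$, with $n\ge3$, and define $\Omega_R$ using the times $t>-n$ only. We will show that $|Z_0|\le e^{R/2}$ on $\Omega_R$, for all $R$ above a constant that does not depend on $n$. Set $R_k=R+2\log(1+k)$, so that $\Delta_{-k}\le e^{R_k/2}$ on $\Omega_R$. Call the time $t=-k$ \emph{aligned} if $V_t\ge10R_k$ and $|D_t|\le V_t/2$.

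\emph{Suppose that time $-3$ is not aligned.} Let $G(z)=(B_1z)^+$ and $\mathcal{C}=\{z\in\R_+^2:|D(z)|\ge z_1/2\}$. Take $z\in\mathcal{C}$ and $z'=G(z)$. If $D(z)\ge z_1/2$, then $z'_1\le(2a+b)D(z)$ and $D(z')=-LD(z)$, so $G(z')=0$. If $D(z)\le-z_1/2$, then $z'_2=0$, so $z'$ falls under the previous case. Hence $G^3=0$ on $\mathcal{C}$.

Now $Z_{-3}$ is within $10R_3$ of $\mathcal{C}$. By (\ref{noise}), $|Z_t-G(Z_{t-1})|\le2R$ for $t=-2,-1,0$. Since $G$ is Lipschitz, $|Z_0|\le CR\le e^{R/2}$.

\emph{One step back from an aligned time $t=-k$.} Both coordinates of $Z_t$ are at least $0.45V_t$. By Lemma \ref{pois} (3.),
$$|Z_t-\mu_t|\le4e^{R_k/2-0.225V_t}\le e^{-V_t/7}.$$
The second equation of (\ref{two}) gives $|U_t+LU_{t-1}|\le3e^{-V_t/7}$, and so $|D_{t-1}|\le V_t/L$. The first equation then gives $V_t/110\le V_{t-1}\le V_t/90$. By (\ref{dio}), $|U_{t-1}|\ge ce^{-V_t/30}\ge3e^{-V_t/7}$. Altogether,
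\begin{equation}\label{step}
|U_t|\ge(L-1)|U_{t-1}|,\qquad V_t\le110\,V_{t-1},\qquad|D_{t-1}|\le V_{t-1}/2.
\end{equation}

\emph{Suppose that time $-3$ is aligned.} Let $-k=-3-j$, with $j\ge1$, be the latest earlier time that is not aligned. It exists because $Z_{-n}=0$. The last inequality of (\ref{step}) shows that $V_{-k}<10R_k$. The other two, together with (\ref{dio}), give
$$c(L-1)^je^{-30R_k}\le|U_{-3}|\le V_{-3}\le110^j\cdot10R_k.$$
Since $1+k\le5^j$, we deduce that $\big((L-1)/110\big)^j\le e^{31R_k}\le e^{31R}5^{62j}$. Our choice of $L$ ensures that $L-1\ge110^{125}\,5^{62}$, so $110^j\le e^{R/4}$. Consequently $R_k\le2R$ and $|Z_{-3}|\le2V_{-3}\le40Re^{R/4}$. Three more steps give $|Z_0|\le CRe^{R/4}\le e^{R/2}$.

By (\ref{omega}), we have proved that $\P(|Z_0|>v)\le e^{-v^2/2}$ for large $v$, uniformly in $n$. An irreducible aperiodic chain with tight marginal laws is positive recurrent and converges to its unique invariant law. That law inherits the bound, so $Y_0$ has moments of all orders.

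\item Fix $d_1$ and a bounded open interval $J$. It suffices to find $\xi\in J$ for which no stationary solution is integrable. Choose integers $m_0$ and $n_0$, with $m_0$ large, such that $\ell_0=\log m_0-\omega\log n_0$ lies in the middle third of $J$. Define recursively
$$v_k=d_1+a\log m_k+b\ell_k,\qquad m_{k+1}=\lceil e^{v_k}\rceil,\qquad n_{k+1}=\lceil e^{(v_k-\ell_k)/\omega}\rceil,$$
and $\ell_{k+1}=\log m_{k+1}-\omega\log n_{k+1}$. While $\ell_k\in J$, we have $m_{k+1}\asymp m_k^a$ and $n_{k+1}\asymp m_{k+1}^{1/\omega}$, and so $|\ell_{k+1}-\ell_k|\le Cm_{k+1}^{-0.9}$. The constants do not depend on $m_0$. For $m_0$ large enough, induction shows that $\ell_k$ stays in $J$ and converges to some $\xi\in J$, with $|\ell_k-\xi|\le Cm_{k+1}^{-0.9}$. Let $d_2$ correspond to this $\xi$.

Put $y_k=(m_k-1,n_k-1)$. By (\ref{two}), the log-intensities that follow the state $y_k$ are
$$\mu_1=v_k,\qquad\mu_2=\big(v_k-\ell_k+(L+1)(\ell_k-\xi)\big)/\omega.$$
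Since $\sqrt{\lambda_2}\le Cm_{k+1}^{0.56}$, each coordinate of $y_{k+1}$ is within $C\sqrt{\lambda_i}$ of $\lambda_i$. By Stirling's formula, for large $k$ the transition from $y_k$ to $y_{k+1}$ has probability at least $c(\lambda_1\lambda_2)^{-1/2}\ge m_{k+1}^{-2}$.

Any invariant law $\pi$ charges every state. Hence $\pi(y_k)\ge c\prod_{l\le k}m_l^{-2}\ge c\,m_k^{-4}$, and
$$\E Y_{1,0}=\E\lambda_{1,0}\ge\pi(y_k)e^{v_k}\ge c\,m_k^{a-4}.$$
The right-hand side tends to infinity with $k$. $\square$
\end{enumerate}

\section{Appendix}
\begin{lem}\label{pois}
\begin{enumerate}
\item If $Y$ is Poisson with mean $\lambda$ and $v>0$, then $\P\big(|\sqrt{1+Y}-\sqrt\lambda|>1+v\big)\le2e^{-v^2}$.
\item If $z\ge0$, $\mu\in\R$ and $|e^{z/2}-e^{\mu/2}|\le\Delta$, then $|z-\mu^+|\le2\log(1+\Delta)$.
\item If moreover $\varepsilon:=\Delta e^{-\max(z,\mu)/2}\le1/2$, then $|z-\mu|\le4\varepsilon$.
\end{enumerate}
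\end{lem}

\paragraph{Proof of Lemma \ref{pois}}
Let $I(y)=y\log(y/\lambda)-y+\lambda$. Chernoff's inequality bounds $\P(Y\ge y)$ for $y\ge\lambda$, and $\P(Y\le y)$ for $0\le y\le\lambda$, by $e^{-I(y)}$. The inequality $\log u\ge1-1/u$, with $u=\sqrt{y/\lambda}$, gives $I(y)\ge(\sqrt y-\sqrt\lambda)^2$. Since $|\sqrt{1+Y}-\sqrt Y|\le1$, the first point follows.

The numbers $e^{z/2}$ and $e^{\mu^+/2}$ are at least $1$ and differ by at most $\Delta$. The ratio of the larger to the smaller is thus at most $1+\Delta$, which is the second point. For the third, $1-e^{-|z-\mu|/2}\le\varepsilon$ gives $|z-\mu|\le-2\log(1-\varepsilon)\le4\varepsilon$. $\square$

\medskip
In the construction of \citet{DFT}, the $l$-th waiting time of $N_i$ is $-\log U_{i,l}$, where the vectors $U_l=(U_{1,l},\ldots,U_{p,l})$, $l\geq1$, are i.i.d.\ draws from a copula.

\begin{lem}\label{cop}
Assumption {\bf N2} holds for this construction if the copula has a density $\psi$ with $\int_{[0,1]^p}\psi^{-s}<\infty$ for some $s>0$. This is the case for the independence copula, for nonsingular Gaussian copulas, and for Clayton copulas with positive parameter.
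\end{lem}

\paragraph{Proof of Lemma \ref{cop}}
Take $y$ and $\lambda$ as in {\bf N2}, and let $E=\{N_\lambda=y\}$. Let $\mathbb{Q}$ be the law obtained with $\psi=1$. For fixed $\varepsilon$,
$$-\log\mathbb{Q}(E)\le\sum_i\big(\lambda_i+y_i|\log\lambda_i|+\log y_i!\big)=O(n\log n).$$
The event $E$ depends only on $U_1,\ldots,U_{n+1}$, whose joint density is $\Psi=\prod_{l\le n+1}\psi(U_l)$. Applying H\"older's inequality to $\1_E\Psi^{s/(1+s)}\cdot\Psi^{-s/(1+s)}$ gives
$$\mathbb{Q}(E)^{1+s}\le\P(E)^s\Big(\int\psi^{-s}\Big)^{n+1}.$$
Hence $-\log\P(E)=O(n\log n)$, which implies {\bf N2}.

For a nonsingular Gaussian copula, $\log\psi$ is a constant plus a quadratic form in the normal scores. For a Clayton copula with parameter $\vartheta>0$, we have $\psi(u)\ge c\min_iu_i^{1+p\vartheta}$. In both cases $\psi^{-s}$ is integrable for small $s$. $\square$

\end{document}
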